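# What One Message Can Reveal About a Positive Correlation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two parties hold i.i.d. samples of ρ-correlated standard normal variables, and the first sends one, possibly randomized, message to the second. We ask which states of knowledge about ρ the receiver can be left with. When ρ ranges over a compact interval or a finite geometric progression in (0,1), we give a complete answer. An experiment can be produced to any accuracy in Le Cam distance if and only if it is continuous in total variation and, for each θ in (0,1), its outcome at θρ can be simulated from its outcome at ρ. In this sense, high-dimensional Ornstein-Uhlenbeck trajectories approximate, on bounded time intervals, the marginals of every time-homogeneous Markov process that are continuous in total variation. On a progression of at least three points, the worst-case communication for accuracy ε is $(\rho_{\max}/\rho_{\min})^{(1+o(1))/\epsilon}$. For any finite set of correlations in (0,1) and any positive rate, we also determine all sufficiently small arrays of pairwise Stein exponents that one sequence of encodings can have.**

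## I. Introduction

Alice and Bob observe the two coordinates of a Gaussian sample with unknown correlation ρ, and Alice sends Bob a message. The usual question is how much the message can tell him about ρ. We ask what it can tell him. Can it separate ρ = 0.9 from 0.5 with a positive error exponent, and give no exponent against 0.2? Can it disclose on which side of a threshold ρ lies, and nothing more about ρ? If $\rho=2^{-j}$, can it disclose only the parity of $j$?

Work on testing under a rate constraint has concentrated on the largest achievable exponent. Lower bounds appear in [1]–[4], upper bounds in [5]–[8], and tradeoffs between several detectors in [9]. Our starting point is the observation of Hadar, Liu, Polyanskiy and Shayevitz [6] that, given the message, the law of Bob's samples follows an Ornstein-Uhlenbeck trajectory in the time variable $-\log\rho$. They bound the divergence between two points of this trajectory. We ask which trajectories occur at all, a question that to our knowledge has not been considered.

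There are two neighboring lines of work. Private testing [10] protects the parties' samples, and one-way secure computation [11] protects the sender's input over a known channel, whereas here the channel parameter itself is to be partly hidden. On the analytic side, the $L^1$ spectrum of the Ornstein-Uhlenbeck generator fills a half-plane [12], which already signals nearly periodic trajectories.

We show that these trajectories can imitate arbitrary Markov evolutions. Alice privately samples a path of the target process and writes each state into a separate random code, with a signal strength that grows exponentially along the path. A code is detectable above a critical strength and invisible below it, as in wiretap coding and its layered versions [13], [14]. Lowering the correlation therefore erases an initial segment of the path and shifts the rest. A random path length keeps Bob from counting the erased states, and by the Markov property the remainder is as informative as its first state. The use of a shift as a universal model is in the spirit of Rota [15].

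We now give the definitions. Logarithms are natural, and $\|\cdot\|\in[0,1]$ denotes total variation distance. The pairs $(X_k,Y_k)_{k\le n}$ are i.i.d. standard bivariate normal with correlation ρ. As in [6], an *encoding* is a discrete $W$ produced from $X^n$ by a kernel that does not depend on ρ, so private randomness is allowed. It has *rate* $R$ if $H(W)\le nR$. Bob's *view* $V_\rho$ is the law of $(W,Y^n)$. Let $T_\theta$ be the kernel that keeps $w$ and replaces $y$ by $\theta y+\sqrt{1-\theta^2}Z$, with $Z$ standard normal. The observation of [6] reads

$$V_{\theta\rho}=V_\rho T_\theta. \tag{1}$$

An *experiment* on $S\subset(0,1)$ is a family $\mathcal E=(E_\rho)_{\rho\in S}$ of laws on a standard Borel space. The Le Cam distance [16] is $\Delta(\mathcal E,\mathcal V)=\max\{\delta(\mathcal E,\mathcal V),\delta(\mathcal V,\mathcal E)\}$, where

$$\delta(\mathcal E,\mathcal V)=\inf_F\sup_{\rho\in S}\|E_\rho F-V_\rho\| \tag{2}$$

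and $F$ ranges over Markov kernels. We call $\mathcal E$ *revealable* if for every $\epsilon>0$ some encoding, of some number of samples, has views $\mathcal V=(V_\rho)_{\rho\in S}$ with $\Delta(\mathcal E,\mathcal V)\le\epsilon$. Up to ε, Bob then knows about ρ exactly what one draw from $E_\rho$ would tell him.

For a sequence of encodings, let $\gamma_n(\rho_0,\rho_1,\epsilon)$ be the least type-II error of a randomized test of $V_{\rho_0}$ against $V_{\rho_1}$ with type-I error at most ε. The sequence has *exponent array* $s$ on $S$ if

$$-\tfrac1n\log\gamma_n(\rho_0,\rho_1,\epsilon)\to s(\rho_0,\rho_1)\quad\text{for all }\rho_0,\rho_1\in S,\ \epsilon\in(0,1). \tag{3}$$

## II. Main Results

By (1), Bob can always lower the correlation by adding noise. Our first result says that, apart from continuity, this is the only obstruction.

**Theorem 1.** *Let $S\subset(0,1)$ be a compact interval or a finite geometric progression. An experiment $\mathcal E$ on $S$ is revealable if and only if $\rho\mapsto E_\rho$ is continuous in total variation and, for every $\theta\in(0,1)$,*

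$$\inf_K\ \sup_{\rho:\ \rho,\theta\rho\in S}\|E_\rho K-E_{\theta\rho}\|=0. \tag{4}$$

Here $K$ ranges over Markov kernels, and an empty supremum is zero. Unused samples lower the rate without changing the experiment, so the theorem holds at every positive rate. Its proof also gives a statement about the Ornstein-Uhlenbeck process alone.

**Corollary 2.** *Let $(\pi_t)_{0\le t\le t_1}$ be the marginals of a time-homogeneous Markov process on a standard Borel space, and suppose they are continuous in total variation. For every $\epsilon>0$ there are a dimension and an initial law whose Ornstein-Uhlenbeck trajectory $(\mu_t)_{0\le t\le t_1}$ is within Le Cam distance ε of $(\pi_t)_{0\le t\le t_1}$.*

Now consider the progression $S=\{\sigma_j=\bar\rho e^{-jh}:0\le j\le m\}$, with $\bar\rho\in(0,1)$, $h>0$ and $m\ge1$. Let $\mathcal E_f$ be the experiment that outputs $f(j)$ at $\sigma_j$. By Theorem 1, it is revealable exactly when

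$$f(j)=f(j')\ \Longrightarrow\ f(j+1)=f(j'+1)\qquad(j,j'<m). \tag{5}$$

Thus the parity of $j$ is revealable, while for $m\ge2$ the threshold $\mathbf 1\{j\ge2\}$ is not. If $f$ satisfies (5) and is not injective, let $j_0+p$ be the first index at which an earlier value $f(j_0)$ recurs. For $j<j'$ we then have $f(j)=f(j')$ exactly when $j\ge j_0$ and $p$ divides $j'-j$. Put $v=\lfloor(m-j_0)/p\rfloor$.

Let $H^*(\mathcal E,\epsilon)$ be the infimum of $H(W)$ over all $n$ and all encodings with $\Delta(\mathcal E,\mathcal V)\le\epsilon$.

**Theorem 3.** *On the progression $S$, the following hold as $\epsilon\to0$, with implied constants depending only on $S$.*

*(a) Every revealable $\mathcal E$ satisfies $\log H^*(\mathcal E,\epsilon)\le mh/\epsilon+O(\log(1/\epsilon))$.*

*(b) Let $f$ satisfy (5). If $f$ is injective or $p=1$, then $H^*(\mathcal E_f,\epsilon)\le\epsilon^{-O(1)}$. If $p\ge2$, then*

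$$\epsilon\log H^*(\mathcal E_f,\epsilon)\to vph. \tag{6}$$

For $m\ge2$, the function $f(j)=j\bmod m$ shows that the constant $mh=\log(\max S/\min S)$ in (a) is optimal.

We turn to error exponents, where $S$ needs no arithmetic structure.

**Theorem 4.** *For every finite $S\subset(0,1)$ and $R>0$ there is $c>0$ with the following property. A function $s:S^2\to[0,c]$ is the exponent array of a sequence of rate-$R$ encodings if and only if it vanishes on the diagonal and*

$$s(\theta\rho_0,\theta\rho_1)\le s(\rho_0,\rho_1) \tag{7}$$

*whenever $\theta\le1$ and all four correlations lie in $S$.*

For $S=\{0.2,0.5,0.9\}$ condition (7) is vacuous, so all six exponents can be prescribed freely in $[0,c]$. For a given encoder, a farther alternative can therefore be harder to reject than a nearer one. Some cap on the entries is needed because of the converse bounds [5]–[8]. We do not determine the best cap, nor improve those bounds. The theorem shows that near the origin no relation between the entries exists beyond (7).

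The arguments also cover uniform $X,Y\in\{\pm1\}$ with $\mathbb EXY=\rho$.

**Corollary 5.** *Theorems 1, 3 and 4 hold as stated for ρ-correlated uniform binary samples.*

## III. Proofs of Main Results

Theorems 1 and 3 rest on a lemma that turns loss of correlation into the time evolution of a chain.

**Lemma 6.** *Fix $\bar\rho\in(0,1)$ and $h,\kappa>0$. Let $(\xi_j)_{j\ge0}$ be a time-homogeneous Markov chain, and let $q$ map its states measurably to a finite set $\mathcal A$. Let $J\in\{0,\dots,\bar J\}$ and $\phi\in(0,h]$ be random, independent of each other and of the chain. For $t\ge0$ define*

$$i=\min\{j\ge0:jh+\phi>t\},\qquad \chi=ih+\phi-t,\qquad d=\max\{J-i,-1\},$$

*and let $z=q(\xi_i)$ if $d\ge0$ and $z=*$ otherwise. For each $\eta\in(0,1)$ there are an encoding and kernels $F,G$ such that, for all $t\ge0$,*

$$\|V_{\bar\rho e^{-t}}-\mathrm{Law}(d,\chi,\xi_i)F\|\le\eta, \tag{8}$$

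$$\|V_{\bar\rho e^{-t}}G-\mathrm{Law}(z)\|\le\eta+\Pr(\chi<\kappa). \tag{9}$$

*Moreover, for a constant $C'$ depending only on $\bar\rho,h,\kappa$,*

$$H(W)\le C'(\bar J+1)^2|\mathcal A|^2e^{2\bar Jh}/\eta. \tag{10}$$

We first describe how a single block is encoded. In the constructions, $n$ is the block length and $g$ is the standard normal density on $\mathbb R^n$. Given nonzero codewords $u_{w,k}\in\mathbb R^n$, for $w\le M$ and $k\le N$, and given $b\in[0,1)$, set

$$\nu_{w,b}=\frac1N\sum_k\mathcal N\big(bu_{w,k},(1-b^2)I\big),\qquad \bar\nu_b=\frac1M\sum_w\nu_{w,b}.$$

We identify these laws with their densities. Let $\Lambda_b$ be the law of $(w,y)$ with $w$ uniform and $y\sim\nu_{w,b}$. Then $\Lambda_bT_\theta=\Lambda_{\theta b}$. By data processing, $\|\bar\nu_b-g\|$ and $\|\Lambda_b-\Lambda_0\|$ are nondecreasing in $b$.

The *encoder of strength $b$* is a version of the likelihood encoder [17]. On input $x$ it outputs $w$ with probability

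$$\frac{\nu_{w,b}(x)}{M\max\{g(x),\bar\nu_b(x)\}},$$

and outputs ⊥ with the remaining probability. For $w\ne\bot$ the joint density of $(w,x)$ is at most $\nu_{w,b}(x)/M$, and ⊥ has probability $\|\bar\nu_b-g\|$. Applying $T_\rho$, we see that its view $V^b_\rho$ satisfies

$$V^b_\rho\le\Lambda_{\rho b}\ \text{ on }\{w\neq\bot\},\qquad \|V^b_\rho-\Lambda_{\rho b}\|=\|\bar\nu_b-g\|. \tag{11}$$

Bob will use the statistic $\Gamma(w,y)=\max_k\langle u_{w,k},y\rangle/|u_{w,k}|$, with $\Gamma(\bot,y)=-\infty$. The next lemma collects random coding estimates. Parts (a) and (b) are standard soft covering bounds; see [18].

**Lemma 7.** *Let $\kappa,b_*>0$ satisfy $b_*^2\le1-e^{-\kappa/2}$, and put*

$$A=b_*\sqrt n,\qquad N=\lceil\exp(e^\kappa A^2/2)\rceil,\qquad \beta=\sqrt{2\log N},\qquad \tau=e^{3\kappa/4}A.$$

*Draw the codewords independently from $g$. There is $C$, depending only on κ, such that for all $M\ge1$, $b\in[0,1)$ and $x\ge0$:*

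*(a) $\mathbb E\|\bar\nu_b-g\|\le[M(1-b^2)^n]^{-1/2}$.*

*(b) $\mathbb E\|\Lambda_{b_*}-\Lambda_0\|\le C/A^2$.*

*(c) $\mathbb E\Lambda_b(\Gamma\le b\sqrt n-1-x)$ and $\mathbb E\Lambda_b(\Gamma\ge\max\{b\sqrt n,\beta\}+x)$ are each at most $2e^{-x^2/2}$.*

*(d) $\mathbb E\Lambda_0(\Gamma\ge\tau)$ and $\mathbb E\sup_{e^\kappa b_*\le b'<1}\Lambda_{b'}(\Gamma<\tau)$ are each at most $C/A^2$.*

*Proof.* Let $U,Z\sim g$ be independent and let $X=bU+\sqrt{1-b^2}Z$. Let $L(u,\cdot)$ be the density of $\mathcal N(bu,(1-b^2)I)$ relative to $g$, so that $\mathbb EL(U,y)=1$ for each fixed $y$. We have

$$\log L(U,X)=-\tfrac n2\log(1-b^2)+\tfrac12(|X|^2-|Z|^2),$$

and a direct computation gives

$$\mathbb E\log L(U,X)=-\tfrac n2\log(1-b^2),\quad \operatorname{Var}\log L(U,X)=nb^2,\quad \mathbb EL(U,X)=(1-b^2)^{-n}. \tag{12}$$

The ratio $\bar\nu_b/g$ is an average of $MN$ independent copies of $L(U,\cdot)$. Part (a) follows from Cauchy–Schwarz and the last identity in (12).

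For (b), split $L$ according to whether it exceeds λ. Bounding the large part by its mean and the small part by Cauchy–Schwarz gives

$$\mathbb E\|\nu_{w,b}-g\|\le\Pr(L(U,X)>\lambda)+\tfrac12\sqrt{\lambda/N}.$$

Take $b=b_*$ and $\log\lambda=e^{3\kappa/4}A^2/2$. The mean of $\log L$ is at most $A^2/(2(1-b_*^2))\le e^{\kappa/2}A^2/2$, and its variance is $A^2$. Chebyshev's inequality bounds the first term by a constant times $A^{-2}$, and the second term is exponentially small in $A^2$. Averaging over $w$ proves (b).

Under $\Lambda_b$, the vector $y$ is generated from a uniformly chosen codeword $u$. The term of Γ belonging to $u$ equals $b|u|+\sqrt{1-b^2}Z_1$, with $Z_1$ standard normal and independent of $u$. This is a 1-Lipschitz function of $(u,Z_1)$ with mean in $[b\sqrt n-1,b\sqrt n]$. By Gaussian concentration, it deviates from its mean by $x$ in a given direction with probability at most $e^{-x^2/2}$. Averaged over the codebook, each other term is standard normal, since its codeword is independent of $y\sim g$. As $Ne^{-(\beta+x)^2/2}\le e^{-x^2/2}$, part (c) follows.

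For (d), the union bound gives $\Lambda_0(\Gamma\ge\tau)\le Ne^{-\tau^2/2}$, which is exponentially small in $A^2$. Under $\Lambda_{b'}$ with $e^\kappa b_*\le b'<1$, the term belonging to $u$ is at least

$$e^\kappa A-\big(\big||u|-\sqrt n\big|+|Z_1|\big),$$

a bound that does not depend on $b'$. Since $\mathbb E(|u|-\sqrt n)^2\le\mathbb E(|u|^2-n)^2/n=2$, the bracket has second moment at most 6. Markov's inequality finishes the proof. □

*Proof of Lemma 6.* Use $B=(\bar J+1)|\mathcal A|$ blocks, indexed by $\{0,\dots,\bar J\}\times\mathcal A$. Put

$$b_*=\min\{\tfrac12,\sqrt{1-e^{-\kappa/2}}\}\,\bar\rho\,e^{-(\bar J+1)h},\qquad M=2^n.$$

At $b=1/2$ the bound in Lemma 7(a) is $(2/3)^{n/2}=O(1/n)$, and $1/n\le1/A^2$. Hence, for $n=\lceil C''B/(\eta b_*^2)\rceil$ with $C''$ depending only on κ, some codebook satisfies

$$\|\bar\nu_{1/2}-g\|+\|\Lambda_{b_*}-\Lambda_0\|+\Lambda_0(\Gamma\ge\tau)+\sup_{e^\kappa b_*\le b<1}\Lambda_b(\Gamma<\tau)\le\frac\eta B. \tag{13}$$

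Use it in every block. Then $H(W)\le B\log(2^n+1)$, which gives (10).

Alice privately draws the chain, $J$ and φ. For $0\le j\le J$ she encodes block $(J-j,q(\xi_j))$ with strength $b_*e^{jh+\phi}/\bar\rho\le1/2$. She encodes all other blocks with strength 0.

Condition on her draws, and let $\rho=\bar\rho e^{-t}$. The view is then a product over the blocks. Replace each factor $V^b_\rho$ by $\Lambda_{\rho b}$. The block carrying $\xi_j$ now has parameter $b_*e^{jh+\phi-t}$. For $j<i$ this is at most $b_*$, and we replace that factor by $\Lambda_0$. By (11) and monotonicity, the total error is at most $B$ times the sum of the first two terms of (13). In the resulting product,

$$\text{block }(d-k,\,q(\xi_{i+k}))\text{ has parameter }b_*e^{\chi+kh},\qquad 0\le k\le d, \tag{14}$$

and all other blocks have parameter 0.

Given $(d,\chi,\xi_i)$, let $F$ run the chain for $d$ steps from $\xi_i$ and sample the product (14). If $d=-1$, all parameters are 0. This kernel does not depend on $t$, and the Markov property yields (8).

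Let $G$ find, among the blocks with $\Gamma\ge\tau$, one with the largest first index, and output its second index. If there is no such block, it outputs $*$. When $\chi\ge\kappa$, all nonzero parameters in (14) are at least $e^\kappa b_*$. The blocks with $\Gamma\ge\tau$ are then exactly those listed in (14), except with probability at most $B$ times the sum of the last two terms of (13). Outside this exceptional event the output is $z$, which proves (9). □

We are ready to prove the characterization.

*Proof of Theorem 1.* Suppose that $\Delta(\mathcal E,\mathcal V)\le\epsilon$. By data processing,

$$\big|\,\|E_\rho-E_{\rho'}\|-\|V_\rho-V_{\rho'}\|\,\big|\le2\epsilon. \tag{15}$$

Views are continuous in total variation because the law of $(X^n,Y^n)$ is. A revealable experiment is therefore continuous. Composing a kernel from $\mathcal E$ to $\mathcal V$, then $T_\theta$, then a kernel from $\mathcal V$ to $\mathcal E$ shows that the left side of (4) is at most $2\epsilon$. This proves necessity.

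For sufficiency, assume $S$ has more than one point. Put $\bar\rho=\max S$ and write $E(t)=E_{\bar\rho e^{-t}}$. We choose the parameters of Lemma 6 as follows.

- If $S$ is a progression, use its $m$ and $h$, and take $\phi=\kappa=h$ and $\omega=0$. At $t=jh$ we have $i=j$ and $\chi=h$.
- If $S$ is an interval, pick $m$ and $h$ with $mh=\log(\bar\rho/\min S)$. Take φ uniform on $(0,h]$, and let $\omega=\sup_{|t-t'|\le h}\|E(t)-E(t')\|$. For every $t\in[0,mh]$ we have $i\le m$ and $|ih-t|<h$. Also, χ is uniform on $(0,h]$, since $\chi\equiv\phi-t\pmod h$.

In both cases the law of χ does not depend on $t$.

By (4), there is a kernel $K$ with $\|E(jh)K-E((j+1)h)\|\le\eta/m$ for $j<m$. Let the chain start from $E(0)$ and move by $K$. Then $\|\mathrm{Law}(\xi_j)-E(jh)\|\le\eta$ for $j\le m$.

Let $\bar E$ be the average of $E(0),E(h),\dots,E(mh)$, and let $f_j\le m+1$ be their densities relative to $\bar E$. Define $q=(\lfloor f_j/\eta\rfloor)_{j\le m}$, so that

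$$|\mathcal A|\le(1+(m+1)/\eta)^{m+1}. \tag{16}$$

Let $G'$ sample from $\bar E$ conditioned on the value of $q$. Applying $q$ and then $G'$ replaces $f_j$ by its conditional mean given $q$. This moves $E(jh)$ by at most η.

Finally, take $J$ uniform on $\{m,\dots,m+r-1\}$, so that $d=J-i\ge0$. Let $\lambda_j$ be the law of $J-j$. Since $\|\lambda_j-\lambda_{j'}\|\le|j-j'|/r$, each $\lambda_j$ with $j\le m$ is within $m/(2r)$ of $\bar\lambda=(\lambda_0+\lambda_m)/2$. Conditioning on φ gives

$$\|\mathrm{Law}(d,\chi,\xi_i)-\bar\lambda\otimes\mathrm{Law}(\chi)\otimes E(t)\|\le\frac m{2r}+\eta+\omega.$$

To simulate the view from a draw of $E(t)$, adjoin independent draws from $\bar\lambda$ and $\mathrm{Law}(\chi)$ and apply $F$. To simulate $E(t)$ from the view, apply $G$ and then $G'$. By (8) and (9),

$$\Delta(\mathcal E,\mathcal V)\le\frac m{2r}+3\eta+\omega+\Pr(\chi<\kappa). \tag{17}$$

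For a progression the last two terms vanish. For an interval they are made small by choosing first $m$ large, using uniform continuity, and then κ small. It remains to take $r$ large and η small. □

*Proof of Corollary 2.* The family $E(t)=\pi_t$ satisfies (4), with the transition kernels as $K$. Repeat the construction with $M=1$, using the laws $\Lambda_{\rho b}$ in place of the views $V^b_\rho$. The first term of (13) is then not needed, and the bounds on the other terms hold for any $M$. The mixture of the resulting products over $(\xi,J,\phi)$ is a law $\mu_t$ on $\mathbb R^{Bn}$. It satisfies $\mu_t=\mu_0T_{e^{-t}}$, so it is an Ornstein-Uhlenbeck trajectory, and (17) applies to it. □

*Proof of Theorem 3.* For (a), take $\eta=\epsilon^2/3$ and $r=\lceil m/(2(\epsilon-\epsilon^2))\rceil$ in (17). Then $2\bar Jh=mh/\epsilon+O(1)$, and the claim follows from (10) and (16).

For the upper bounds in (b), condition (5) provides a deterministic chain on the range of $f$ with $\xi_j=f(j)$ for $j\le m$. Apply Lemma 6 with $q$ the identity, $\phi=\kappa=h$ and $\eta=\epsilon^2$.

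If $f$ is injective, take $J=m$. If $p=1$ and $j_0\ge1$, take $J=j_0-1$ and read $*$ as $f(j_0)$. In both cases $d$ is a function of $f(j)$, so $\Delta\le\eta$, and (10) is polynomial in $1/\epsilon$. If $p=1$ and $j_0=0$, no message is needed.

If $p\ge2$, take $J$ uniform on $\{m,m+p,\dots,m+(r-1)p\}$. Whenever $f(j)=f(j')$ we have $\|\lambda_j-\lambda_{j'}\|\le|j-j'|/(pr)$ and $|j-j'|\le vp$. Given the value of $f$, simulate $d$ from the average of the laws $\lambda_j$ at the smallest and largest indices with that value. This gives $\Delta\le v/(2r)+\eta$. With $r=\lceil v/(2(\epsilon-\epsilon^2))\rceil$, the bound (10) yields $\log H^*\le vph/\epsilon+O(\log(1/\epsilon))$.

For the matching lower bound, we first show that every encoding satisfies

$$1-\|V_\rho-V_{\theta\rho}\|\ge(1-\|V_\rho-V_0\|)^2, \tag{18}$$

where $V_0$ is the view under independence. Let $\psi=\min\{1,dV_\rho/dV_0\}$. The kernel $T_\theta=T_{\sqrt\theta}^2$ is reversible for $V_0$, so $dV_{\theta\rho}/dV_0\ge T_\theta\psi$. Integrating against $V_0$, the left side of (18) is at least

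$$\int\min\{\psi,T_\theta\psi\}\ge\int\psi\,T_\theta\psi=\int(T_{\sqrt\theta}\psi)^2\ge\Big(\int\psi\Big)^2,$$

which is the right side.

Now let $p\ge2$ and $\Delta(\mathcal E_f,\mathcal V)\le\epsilon$. Put $\sigma=\sigma_{j_0}$ and $\vartheta=e^{-vph}$. By (15),

$$\|V_\sigma-V_{e^{-h}\sigma}\|\ge1-2\epsilon,\qquad \|V_\sigma-V_{\vartheta\sigma}\|\le2\epsilon.$$

The first inequality and (18) give $\|V_\sigma-V_0\|\ge1-\sqrt{2\epsilon}$. The second, together with (1) and the triangle inequality, gives $\|V_\sigma-V_{\vartheta^k\sigma}\|\le2k\epsilon$ for every integer $k\ge0$.

We also use the entropy decay $D(\mu T_\rho\|g)\le\rho^2D(\mu\|g)$, valid for every law μ in every dimension [19, Ch. 5]. Applied conditionally on $W$, it gives

$$D(V_\rho\|V_0)\le\rho^2I(W;X^n)\le\rho^2H(W). \tag{19}$$

By Pinsker's inequality, therefore,

$$1-\sqrt{2\epsilon}-2k\epsilon\le\|V_{\vartheta^k\sigma}-V_0\|\le\vartheta^k\sqrt{H(W)/2}.$$

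Taking $k=\lfloor(1-2\sqrt{2\epsilon})/(2\epsilon)\rfloor$ yields $H(W)\ge4\epsilon\,e^{2kvph}$. Hence $\log H(W)\ge vph/\epsilon-O(\epsilon^{-1/2})$, which proves (6). □

*Remark 8.* Theorem 1 fails on $S=[0,\bar\rho]$. Let $E_\rho$ have density $1+\rho\,\mathrm{sgn}\sin(x-\Omega\log\rho)$ relative to the uniform law $E_0$ on the circle. This family is continuous. It satisfies (4): rotate by $\Omega\log\theta$, and resample uniformly with probability $1-\theta$. For $\theta=e^{-\pi/\Omega}$, however, the two sides of (18) evaluated on $\mathcal E$ are $1-\rho(1+\theta)/2$ and $(1-\rho/2)^2$. The inequality is violated once $\theta>1-\rho/2$, so by (15) the experiment is not revealable for large Ω.

The proof for exponents uses the same blocks. For each pair of correlations, Alice occasionally sends a decoy under which the alternative imitates the null.

*Proof of Theorem 4.* The diagonal vanishes because $\gamma_n(\rho,\rho,\epsilon)=1-\epsilon$. Applying $T_\theta$ before a test shows that (7) is necessary.

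For sufficiency, let $m=|S|\ge2$. Split the samples into $m$ blocks of length $n$, indexed by $\sigma\in S$, and ignore the fewer than $m$ that remain. Let κ be the least positive log-ratio of two points of $S$. Choose $a>0$ so small that $\bar b=a/\min S$ satisfies

$$\bar b^2\le1-e^{-\kappa/2},\qquad -\log(1-\bar b^2)<R.$$

In block σ use the parameters of Lemma 7 with $b_*=e^{-\kappa}a\sigma$ and $M=\lfloor e^{nR}\rfloor-1$, for large $n$. The rate is at most $R$, and $\beta/\sqrt n\to e^{-\kappa/2}a\sigma$.

Let $\mathcal B=\{0\}\cup\{a\rho\rho''/\rho':\rho,\rho',\rho''\in S\}$. Choose $\zeta>0$ so that distinct points of $\mathcal B$ are at least $3\zeta$ apart and $3\zeta\le(1-e^{-\kappa/2})a\min S$. Set $c=\zeta^2/m$.

Let $\mathcal T_\sigma$ be the event $|\Gamma/\sqrt n-a\sigma|\le\zeta$ in block σ. By Lemma 7(c), $\mathbb E\Lambda_{a\sigma}(\mathcal T_\sigma)\to1$, while $\mathbb E\Lambda_b(\mathcal T_\sigma)\le e^{-(2\zeta^2-o(1))n}$ for $b\in\mathcal B\setminus\{a\sigma\}$. Combine these finitely many estimates with Lemma 7(a) and (b). Markov's inequality provides codebooks such that, in every block σ,

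$$\|\bar\nu_{\bar b}-g\|\to0,\qquad \|\Lambda_{b_*}-\Lambda_0\|\to0,\qquad \Lambda_{a\sigma}(\mathcal T_\sigma)\to1, \tag{20}$$

$$\Lambda_b(\mathcal T_\sigma)\le e^{-cmn}\quad\text{for all }b\in\mathcal B\setminus\{a\sigma\}. \tag{21}$$

In *mode* $(\rho,\rho')$, Alice encodes the blocks $\sigma\le\rho$ with strength $a\rho/\rho'$ and the others with strength 0. She privately selects each mode with $\rho\ne\rho'$ with probability

$$\pi(\rho,\rho')=n^{-1}e^{-mn\,s(\rho,\rho')}.$$

With the remaining probability, which tends to 1, she uses mode $(\max S,\max S)$, in which every block has strength $a$. Fix $\rho_0\ne\rho_1$ in $S$.

*Upper bound on the exponent.* Let Π be the product of $\Lambda_{a\rho_0}$ over the blocks $\sigma\le\rho_0$ and of $\Lambda_0$ over the others. In a block with $\sigma>\rho_0$ we have $a\rho_0\le b_*$. Thus (11) and (20) give $\|V_{\rho_0}-\Pi\|\to0$. The view under $\rho_1$, conditioned on mode $(\rho_0,\rho_1)$, is also within $o(1)$ of Π. Every test with type-I error at most ε therefore has type-II error at least $(1-\epsilon-o(1))\,\pi(\rho_0,\rho_1)$.

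*Lower bound on the exponent.* Accept $\rho_0$ on the event $\mathcal T_{\rho_0}$. By (11) and (20), the type-I error tends to 0. Under $\rho_1$ and in mode $(\rho,\rho')$, the domination in (11) bounds the acceptance probability by $\Lambda_b(\mathcal T_{\rho_0})$, where $b=a\rho\rho_1/\rho'$ if $\rho\ge\rho_0$ and $b=0$ otherwise.

If $b\ne a\rho_0$, we use (21). If $b=a\rho_0$, then $(\rho_0,\rho_1)=(\theta\rho,\theta\rho')$ with $\theta=\rho_0/\rho\le1$. In that case $\rho\neq\rho'$, and (7) gives $\pi(\rho,\rho')\le\pi(\rho_0,\rho_1)$. The type-II error is thus at most $e^{-cmn}+m^2\pi(\rho_0,\rho_1)$. Since $s\le c$, the two bounds establish (3). □

*Proof of Corollary 5.* Let $g$ be uniform on $\{\pm1\}^n$, and let $T_\theta$ flip each sign independently with probability $(1-\theta)/2$. Replace $\mathcal N(bu,(1-b^2)I)$ by the product law on $\{\pm1\}^n$ with mean $bu$. Then (1), (11) and (18) hold with the same proofs.

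The three quantities in (12) become

$$n\sum_{k\ge1}\frac{b^{2k}}{2k(2k-1)},\qquad n(1-b^2)\operatorname{artanh}^2b,\qquad(1+b^2)^n.$$

Each is at most its Gaussian value, so parts (a) and (b) of Lemma 7 remain valid. Each term of Γ is now a sum of $n$ independent signs divided by $\sqrt n$. Its mean is $b\sqrt n$ for the chosen codeword and, averaging over the codebook, 0 for the others. Hoeffding's inequality gives (c) and (d).

Finally, $D(\mu T_\rho\|g)\le\rho^2D(\mu\|g)$ also holds for every law μ on the cube [20], which gives (19). The proofs use no other property of the Gaussian law. □
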